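\documentclass[aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Noise records and the limits of collective order in a two-dimensional quantum Stag Hunt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tah recently mapped the noisy Eisert--Wilkens--Lewenstein Stag Hunt with strategies $\mathsf Q$ and $\mathsf D$ to a square-lattice Ising model. At $\beta=1$, its phase coexistence survives any amount of phase damping and ends at the depolarizing strength $p_*\approx0.23346$. These results average over the noise. We study how far they extend when the noise acts on the entangled resource and leaves a frozen, finitely valued record that the players know. For records that are independent across bonds and symmetric between the players, two phases (covariant Gibbs states) can coexist only if the fields do not depend on the record. This holds for couplings of either sign, and even when the two fields of every bond cancel. For phase damping and for amplitude damping, with $0<p<1$ and on the neutrality branch, exactly two Kraus representations used on both qubits pass this test. We give them explicitly. For depolarization, $p_*$ is the optimal threshold among independent records with nonnegative couplings. Both restrictions are needed. At sufficiently large $\beta$, independent records with rare negative couplings keep coexistence up to complete depolarization. At $\beta=1$, correlations between adjacent bonds can exactly double the threshold or remove it, without changing the average channel on any bond.
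\end{abstract}

\maketitle

\section{Introduction}

A population that plays a potential game by logit choice is described by a Gibbs distribution \cite{MS,Blume}. With two strategies and nearest neighbor encounters, that distribution is an Ising model \cite{SzB}. Questions about collective coordination then become questions about phase coexistence.

The Eisert--Wilkens--Lewenstein (EWL) protocol \cite{EWL} makes the encounters quantum mechanical. Its payoffs have been studied under decoherence \cite{FA,TB} and carried to the thermodynamic limit \cite{SB}. Tah \cite{Tah} joined these directions by placing a noisy EWL Stag Hunt on every bond of the square lattice. In that model, phase damping only moves the coexistence line. Depolarization terminates it at
\begin{equation}
p_*(\beta)=1-\sqrt{\beta_{\min}/\beta},\qquad \beta_{\min}=\tfrac43\kappa_c,\qquad \kappa_c=\tfrac12\ln(1+\sqrt2),
\end{equation}
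where $\beta>\beta_{\min}$ is the inverse strategic noise.

Reference~\cite{Tah} averages over the Kraus operators before it builds the lattice, and it notes that individual trajectories are not sampled. Noise can, however, leave a record. The environment may be measured while a pair is stored, or the noise may come from static differences between devices. Players who know the record face a different game on each bond, and decoherence becomes quenched disorder. Since one channel admits many records, the relevant sequence is
\begin{equation}
\text{channel}\to\text{record }a\to(\J_a,\Hf^A_a,\Hf^B_a)\to\text{quenched Gibbs states}.
\end{equation}
We ask which records preserve coexistence, and whether any record improves on $p_*$.

There are four results. All concern resource noise, the $\mathsf Q/\mathsf D$ sector and finitely many outcomes, and coexistence is meant in the sense of Sec.~\ref{sec:pop}.
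\begin{enumerate}
\item An independent symmetric record destroys coexistence whenever its fields are not constant (Theorem~\ref{thm:rigid}).
\item On the neutrality branch with $0<p<1$, phase damping and amplitude damping each have exactly two single-qubit Kraus representations that preserve coexistence when used on both qubits (Theorem~\ref{thm:two}). The textbook representations are not among them.
\item No independent record with nonnegative couplings improves the depolarizing threshold $p_*(\beta)$ (Theorem~\ref{thm:opt}).
\item The threshold can be removed by allowing negative couplings, if $\beta$ is large enough, or by correlating adjacent bonds, for every $\beta>\beta_{\min}$ (Theorem~\ref{thm:beyond}).
\end{enumerate}

\section{Theory}

\subsection{The game \& its noise records}

We use the payoffs $(\mathsf R,\mathsf S,\mathsf T,\mathsf P)=(4,0,3,2)$ and the entangler $\mathcal J=\exp(-\frac{i\Gamma}{2}YY)$, $\Gamma\in[0,\frac\pi2]$, of Ref.~\cite{Tah}. Here $X,Y,Z$ are the Pauli matrices, and a two-letter string denotes a tensor product. The strategies $\mathsf Q=iZ$ and $\mathsf D=iY$ correspond to the spins $+1$ and $-1$. We write
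\begin{equation}
c=\cos\Gamma,\qquad \sigma=\sin\Gamma,\qquad \lambda=1-p .
\end{equation}
The resource $\cos\frac\Gamma2|00\rangle+i\sin\frac\Gamma2|11\rangle$ has density matrix
\begin{equation}
\Omega=\tfrac14\left[II+ZZ+c(ZI+IZ)+\sigma(XY+YX)\right].
\label{eq:Omega}
\end{equation}
A channel $\varepsilon_p$ acts on each qubit before the players move. Both damping channels have $\mathsf K_0=\mathrm{diag}(1,\sqrt\lambda)$, with $\mathsf K_1=\sqrt p\,|1\rangle\langle1|$ for phase damping and $\mathsf K_1=\sqrt p\,|0\rangle\langle1|$ for amplitude damping. Depolarization $\mathcal D_p$ multiplies the Bloch vector by $\lambda$.

A \emph{record} is a finite family of completely positive maps with $\sum_a\mathcal E_a=\varepsilon_p\otimes\varepsilon_p$. Outcome $a$ has probability $\pi_a=\mathrm{Tr}\,\mathcal E_a(\Omega)$ and leaves the state $\varrho_a=\mathcal E_a(\Omega)/\pi_a$. Outcomes of probability zero are dropped.

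A record is \emph{symmetric} if exchanging the qubits permutes the pairs $(\pi_a,\varrho_a)$. It is \emph{local} if its maps are $\mathcal E_k\otimes\mathcal E_l$ for one single-qubit decomposition $\varepsilon_p=\sum_k\mathcal E_k$. Local records are symmetric, and every finite Kraus representation of $\varepsilon_p$ defines one. The model of Ref.~\cite{Tah} is the \emph{trivial} record, which has a single outcome.

\subsection{Exact bond potential}

The row player's payoff operator is $\frac14(9\,II-ZI+5\,IZ+3\,ZZ)$. Conjugation by $\mathcal J$ fixes $ZZ$ and gives
\begin{equation}
\mathcal J(ZI)\mathcal J^\dagger=c\,ZI+\sigma XY,\qquad \mathcal J(IZ)\mathcal J^\dagger=c\,IZ+\sigma YX .
\end{equation}
The strategy with spin $s$ sends $(X,Y,Z)$ to $(-X,-sY,sZ)$. If the players choose $s$ and $t$, the row player's conditional payoff is therefore
\begin{equation}
\tfrac94+\tfrac34\langle ZZ\rangle_a\,st+\tfrac14\langle5\sigma YX-c\,ZI\rangle_a\,s+\tfrac14\langle5c\,IZ-\sigma XY\rangle_a\,t ,
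\end{equation}
where $\langle\cdot\rangle_a$ is the expectation in $\varrho_a$. The last term does not affect this player's choice. The column player's payoff follows by exchanging the qubits. Hence every outcome gives an exact potential game, with potential
\begin{gather}
\Phi_a(s,t)=\J_a\,st+\Hf^A_a\,s+\Hf^B_a\,t,\nonumber\\
\J_a=\tfrac34\langle ZZ\rangle_a,\qquad
\Hf^A_a=\tfrac14\langle5\sigma YX-c\,ZI\rangle_a,\qquad
\Hf^B_a=\tfrac14\langle5\sigma XY-c\,IZ\rangle_a .
\label{eq:par}
\end{gather}
We call a record \emph{ferromagnetic} if all $\J_a\ge0$, and \emph{neutral} if all $\Hf^A_a=\Hf^B_a=0$.

By linearity, the means $\bar\J$ and $\bar\Hf$ of these parameters are those of Ref.~\cite{Tah}, whatever the record. In particular, $\bar\J=\frac34\lambda^2$ for depolarization. The \emph{neutrality branch}, on which $\bar\Hf=0$, is
\begin{align}
c^2&=5\lambda\sigma^2&&\text{(phase damping and depolarization)},\label{eq:br1}\\
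c&=\lambda(1-c)(5+6c)&&\text{(amplitude damping)}.\label{eq:br2}
\end{align}
For $0<p<1$, both branches have $0<c<1$ and $\bar\J>0$.

\subsection{From bond potential to a quenched population}\label{sec:pop}

On each bond $e$ of $\mathbb Z^2$, player $A$ is the left or lower endpoint. The bond carries a frozen, publicly known outcome $\omega_e$ and the Gibbs weight $w_{\omega_e}$, where $w_a=e^{\beta\Phi_a}$ and $0<\beta<\infty$. The record is \emph{independent} if the $\omega_e$ are independent with law $\pi$. We write $\E$ for the average over outcomes. If $\omega$ and $\omega'$ differ on finitely many bonds, we put
\begin{equation}
R_{\omega,\omega'}=\prod_e w_{\omega'_e}/w_{\omega_e}.
\end{equation}

A \emph{phase} is a measurable assignment $\omega\mapsto\mu_\omega$ of infinite-volume Gibbs states that commutes with translations and satisfies
\begin{equation}
\mu_{\omega'}(f)=\mu_\omega(fR_{\omega,\omega'})/\mu_\omega(R_{\omega,\omega'}).
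\label{eq:cov}
\end{equation}
It need only be defined on a set of full measure that is closed under translations and finite changes. There is \emph{coexistence} if two phases differ with positive probability.

Let $\mu^\pm_\Lambda$ be the Gibbs measures in a box $\Lambda$ with all-$\mathsf Q$ and all-$\mathsf D$ boundary conditions. Whenever their limits $\mu^\pm$ as $\Lambda\uparrow\mathbb Z^2$ exist almost surely, they are phases, because Eq.~\eqref{eq:cov} holds in finite volume. For a ferromagnetic record, these limits always exist and stochastically bound every Gibbs state \cite{FV}. In that case, absence of coexistence is the same as almost sure uniqueness of the Gibbs state. With negative couplings, absence of coexistence does not exclude Gibbs states that are not covariant.

The uniform zero-field model with coupling $\kappa\ge0$ has coexistence exactly when $\kappa>\kappa_c$. Its spontaneous magnetization is $M(\kappa)=[1-\sinh^{-4}2\kappa]^{1/8}$ for $\kappa>\kappa_c$, and $M(\kappa)=0$ otherwise \cite{Yang,FV}.

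\section{Exact record-dependent interaction}

\subsection{Neutral records of the damping channels}

A \emph{post-processing} of a Kraus pair $\{\mathsf L_+,\mathsf L_-\}$ is a local record with
\begin{equation}
\mathcal E_k(\varrho)=r_k^+\,\mathsf L_+\varrho\mathsf L_+^\dagger+r_k^-\,\mathsf L_-\varrho\mathsf L_-^\dagger,\qquad r_k^\pm\ge0,\qquad\sum_kr^\pm_k=1 .
\end{equation}
It reports the outcome $\pm$ through a classical noisy channel. The trivial record is an example. We identify Kraus representations that differ only by phases, by order, or by splitting an operator into proportional pieces.

\begin{proposition}\label{prop:two}
Let $0<p<1$, and let $\Gamma$ lie on the neutrality branch. A local record of phase damping or amplitude damping is neutral if and only if it is a post-processing of one of the following Kraus pairs.

(a) For phase damping, the pair
\begin{equation}
\mathsf L_\pm=\sqrt{\frac{m_\pm}{1+cx_\pm}}
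\begin{pmatrix}1+cx_\pm&0\\0&\sqrt\lambda\,[1+(1+i\sigma)x_\pm]\end{pmatrix},
\qquad m_\pm=\frac{|x_\mp|}{x_+-x_-},
\label{eq:L}
\end{equation}
or its complex conjugate. Here $x_-<0<x_+$ are the roots of
\begin{equation}
\lambda\left[(1+x)^2+\sigma^2x^2\right]=1-c^2x^2 .
\label{eq:roots}
\end{equation}

(b) For amplitude damping, the pair $(\mathsf K_0\pm\mathsf K_1)/\sqrt2$ or the pair $(\mathsf K_0\pm i\mathsf K_1)/\sqrt2$.

In all these cases, $\J_a=\bar\J$ for every outcome.
\end{proposition}

\begin{proof}
The Kraus operators of all the $\mathcal E_k$ together represent $\varepsilon_p$. Each is therefore of the form $\alpha_0\mathsf K_0+\alpha_1\mathsf K_1$ \cite{NC}. Below, unprimed and primed parameters refer to the outcomes on the first and second qubit.

(a) All Kraus operators are diagonal. A nonzero $\mathcal E_k$ thus multiplies the entries $\varrho_{00}$, $\varrho_{11}$, $\varrho_{10}$ of a qubit state by numbers that can be written as
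\begin{equation}
m(1+z),\qquad m(1-z),\qquad m\sqrt\lambda\,(1+x+iy),
\end{equation}
with $m>0$ and $x,y,z$ real. Complete positivity is the condition $\lambda[(1+x)^2+y^2]\le1-z^2$. The identity $\sum_k\mathcal E_k=\varepsilon_p$ says that the $m_k$ sum to one and that $x,y,z$ have mean zero under these weights.

The conditional states are supported on $\mathrm{span}\{|00\rangle,|11\rangle\}$. Hence $\J_a=\frac34$ and $\Hf^A_a=\Hf^B_a$. Equations~\eqref{eq:par} and \eqref{eq:br1} give
\begin{align}
\frac{4\pi_a\Hf^A_a}{mm'}&=5\lambda\sigma^2\left[(1+x)(1+x')-yy'\right]-c\left[c(1+zz')+z+z'\right]\nonumber\\
&=c(cx-z)+c(cx'-z')+c^2(xx'-yy'-zz').
\label{eq:phform}
\end{align}
Suppose this vanishes for all pairs of outcomes. Averaging over the second outcome gives $z=cx$. What remains is $yy'=\sigma^2xx'$. Taking equal outcomes gives $y=\pm\sigma x$, and taking different ones shows that a single sign serves for all. Conversely, Eq.~\eqref{eq:phform} vanishes when all outcomes lie on one of the two lines
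\begin{equation}
(x,y,z)=x\,(1,\pm\sigma,c).
\end{equation}
On either line, complete positivity means $x\in[x_-,x_+]$. The endpoints are the maps of Eq.~\eqref{eq:L} or their conjugates, and they sum to $\varepsilon_p$ by the choice of $m_\pm$. Every $\mathcal E_k$ on the line is a nonnegative combination of the two endpoint maps. These maps are linearly independent, so each set of coefficients sums to one.

(b) Sum $|\alpha_0|^2$, $|\alpha_1|^2$ and $\alpha_1\bar\alpha_0$ over the Kraus operators of $\mathcal E_k$, and call the results $m(1+z)$, $m(1-z)$ and $mv$. Then $|v|^2+z^2\le1$, the $m_k$ sum to one, and $z,v$ have mean zero. Put $S=\sin\frac\Gamma2$ and $P_\pm=(1\pm z)(1\pm z')$. The matrix $\rho=\pi_a\varrho_a/(mm')$ has the entries
\begin{align}
\rho_{00,00}&=(1-S^2)P_++S^2p^2P_--\sigma p\im(vv'),&\rho_{11,11}&=S^2\lambda^2P_+,\nonumber\\
\rho_{01,01}&=S^2p\lambda(1-z)(1+z'),&\rho_{10,10}&=S^2p\lambda(1+z)(1-z'),\label{eq:entries}\\
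\im\rho_{11,00}&=\tfrac12\sigma\lambda P_+-S^2p\lambda\im(vv'),&\im\rho_{10,01}&=S^2p\lambda\im(\bar vv').\nonumber
\end{align}
These six numbers determine the parameters in Eq.~\eqref{eq:par}, since $\mathrm{Tr}(\rho\,YX)$ and $\mathrm{Tr}(\rho\,XY)$ equal $2\im\rho_{11,00}\pm2\im\rho_{10,01}$. In particular,
\begin{align}
\frac{2\pi_a(\Hf^A_a+\Hf^B_a)}{mm'}&=10\sigma\im\rho_{11,00}-c(\rho_{00,00}-\rho_{11,11})\nonumber\\
&=cS^2p^2(P_+-P_-)+\sigma p(c-10\lambda S^2)\im(vv')\nonumber\\
&=c(1-c)p\left[p(z+z')+6\sigma\lambda\im(vv')\right].
\end{align}
In the second line, the coefficient of $P_+$ is fixed by $\bar\Hf=0$. The third line uses $2S^2=1-c$ and Eq.~\eqref{eq:br2}.

For a neutral record, averaging over the second outcome gives $z=0$. Then $\im(vv')=0$ for all pairs, so the $v_k$ are all real or all imaginary. The endpoints $v=\pm1$ and $v=\pm i$ are the stated pairs, and the post-processing form follows as in (a). Conversely, for such records the six numbers in Eq.~\eqref{eq:entries} equal those of the averaged state. The record is then neutral, with $\J_a=\bar\J$.
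\end{proof}

\subsection{Neutral records of depolarization}\label{sec:dep}

Two families will be needed, both on the branch \eqref{eq:br1}.

\emph{Devices.} For $|x|\le1-p/2$, let $\mathcal P_x$ apply $I,X,Y,Z$ with probabilities
\begin{equation}
\tfrac14(1+\lambda+2x),\qquad\tfrac14(1+\lambda-2x),\qquad\tfrac p4,\qquad\tfrac p4 .
\end{equation}
It multiplies the Bloch components by $(\lambda,x,x)$. A random device with $\E x=\lambda$ therefore averages to $\mathcal D_p$. For devices $x$ and $x'$ on the two qubits, Eqs.~\eqref{eq:Omega} and \eqref{eq:par} give
\begin{equation}
\J=\tfrac34xx',\qquad \Hf^A=\tfrac x4(5\lambda\sigma^2-c^2)=0,\qquad \Hf^B=\tfrac{x'}4(5\lambda\sigma^2-c^2)=0 .
\label{eq:dev}
\end{equation}

\emph{Parity.} In $\mathcal D_p\otimes\mathcal D_p$, each qubit suffers a bit flip ($X$ or $Y$) with probability $p/2$. Let $\mathcal C_+$ and $\mathcal C_-$ be the channels conditioned on an even and an odd number of flips. They have probabilities $(1\pm\lambda^2)/2$ and prepare the normalized $ZZ=\pm1$ blocks of the averaged state.

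The operators $ZI+IZ$ and $XY+YX$ vanish on the subspace $ZZ=-1$. By Eq.~\eqref{eq:Omega}, the odd block is therefore maximally mixed on that subspace, and its fields are zero. Since $\bar\Hf=0$, the even block has zero fields too. Thus
\begin{equation}
\J_\pm=\pm\tfrac34,\qquad\Hf^A_\pm=\Hf^B_\pm=0 .
\label{eq:parity}
\end{equation}

\section{Fluctuation \& comparison techniques}

We use three published inequalities for a finite Ising model with weight $\exp(\sum K_{ij}s_is_j+\sum h_is_i)$ and all $K_{ij}\ge0$.

\begin{itemize}
\item \emph{Griffiths and Ginibre} \cite{Ginibre,FV}. If all $h_i\ge0$, products of spins have nonnegative expectations and covariances. Any model with $|K'_{ij}|\le K_{ij}$ and $|h'_i|\le h_i$ satisfies $|\langle s_0\rangle'|\le\langle s_0\rangle$.
\item \emph{Griffiths, Hurst and Sherman} \cite{GHS}. In a uniform field $h\ge0$, the magnetization is concave in $h$.
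\item \emph{Ding, Song and Sun} \cite{DSS}. For arbitrary real fields $g_i$ and for $h_i\ge0$,
\begin{equation}
\langle s_0\rangle_{g+h}-\langle s_0\rangle_{g-h}\le\langle s_0\rangle_{h}-\langle s_0\rangle_{-h}.
\label{eq:DSS}
\end{equation}
\end{itemize}

We also need two lemmas, proved in Appendices~\ref{app:AW} and \ref{app:P}. The first is the fluctuation argument of Aizenman and Wehr \cite{AW}, in a form suited to discrete records. The second is a Peierls estimate that is uniform in the strength of the exceptional bonds.

\begin{lemma}\label{lem:AW}
Let $\mu$ and $\mu'$ be phases of an independent record. For almost every $\omega$, and for every $\omega'$ that differs from it on finitely many bonds, $\mu_\omega(R_{\omega,\omega'})=\mu'_\omega(R_{\omega,\omega'})$.
\end{lemma}

\begin{lemma}\label{lem:P}
There are absolute constants $q_0\in(0,\frac12)$ and $K_0>\kappa_c$ with the following property. Suppose that an independent neutral record has $\beta\J_a$ equal to one value $K\ge K_0$ with probability at least $1-q_0$. Then, whatever its other couplings are, the limits $\mu^\pm$ exist almost surely and $\E\mu^+(s_0)=-\E\mu^-(s_0)\ge\frac12$.
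\end{lemma}

\section{Results \& Discussion}

\subsection{Coexistence requires constant fields}

\begin{theorem}\label{thm:rigid}
Take any channel, any $\Gamma$ and any finite $\beta>0$. If an independent symmetric record has coexistence, then $\Hf^A_a=\Hf^B_a=\bar\Hf$ for every outcome $a$. If the record is also ferromagnetic, then it is neutral.
\end{theorem}

\begin{proof}
Suppose that the fields are not all equal, and let $\mu,\mu'$ be two phases. Fix an $\omega$ for which Lemma~\ref{lem:AW} holds, and a square box $\Lambda$ of side at least two. Let $\partial\Lambda$ be the set of sites outside $\Lambda$ that are adjacent to it, and let $E$ be the set of bonds with an endpoint in $\Lambda$. We show that $\mu_\omega$ and $\mu'_\omega$ agree in $\Lambda$.

\emph{Step 1: a bond function that enforces a constraint.} We choose an outcome $a$ and a function $u(s,t)$ in the linear span of the ratios $w_b/w_a$.

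If $\Hf^A_a\ne\Hf^B_a$ for some $a$, symmetry provides an outcome $b$ with $w_b(s,t)=w_a(t,s)$. Put $u=w_b/w_a-1$. This function vanishes when $s=t$, and it takes nonzero values of opposite signs at $(+,-)$ and $(-,+)$. Let $\xi$ be a checkerboard configuration.

Otherwise, every outcome has equal fields at its two ends, and there are outcomes $a,b$ with different fields. Let $u$ be $w_b/w_a$ minus its common value at $(+,-)$ and $(-,+)$. Then $u$ vanishes when $s\neq t$, and $u(+,+)\ne u(-,-)$. Let $\xi$ be a constant configuration on which $u\ne0$.

Write $u_e$ for $u$ evaluated on the spins of $e$. In both cases, $u_e$ vanishes unless these spins agree with $\xi$ or with $-\xi$, and
\begin{equation}
u_e(\xi)\ne0,\qquad u_e(\xi)\ne u_e(-\xi).
\label{eq:u}
\end{equation}

\emph{Step 2: products of $u$.} Define the linear functional
\begin{equation}
\nu(f)=(\mu_\omega-\mu'_\omega)\Big(f\prod_{e\in E}w_a/w_{\omega_e}\Big).
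\end{equation}
By Lemma~\ref{lem:AW}, $\nu$ vanishes on $\prod_{e\in E}w_{b_e}/w_a$ for every choice of outcomes $b_e$. Both $1$ and $u$ lie in the span of the ratios $w_b/w_a$. By multilinearity,
\begin{equation}
\nu\Big(\prod_{e\in E'}u_e\Big)=0\qquad\text{for every }E'\subseteq E .
\label{eq:kill}
\end{equation}

\emph{Step 3: selecting one configuration.} Take a spanning tree $T$ of $\Lambda$ and a bond $g\notin T$ with both ends in $\Lambda$. The product of the $u_e$ over $T$ vanishes unless $s_\Lambda=\pm\xi_\Lambda$. By Eq.~\eqref{eq:u}, the function
\begin{equation}
\big[u_g-u_g(-\xi)\big]\prod_{e\in T}u_e
\end{equation}
is a nonzero multiple of the indicator of $\{s_\Lambda=\xi_\Lambda\}$.

Each $j\in\partial\Lambda$ is joined to $\Lambda$ by exactly one bond $e(j)$. On $\{s_\Lambda=\xi_\Lambda\}$, the function $u_{e(j)}$ is a nonzero multiple of the indicator of $\{s_j=\xi_j\}$. Hence Eq.~\eqref{eq:kill} shows that $\nu$ vanishes on the indicator of $\{s=\xi\text{ on }\Lambda\cup U\}$ for every $U\subseteq\partial\Lambda$.

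By inclusion and exclusion, $\nu$ vanishes on the indicator of $\{s_\Lambda=\xi_\Lambda,\ s_{\partial\Lambda}=\zeta\}$ for every $\zeta$. The weight in the definition of $\nu$ is a positive constant on this event, so
\begin{equation}
\mu_\omega(s_\Lambda=\xi_\Lambda,\ s_{\partial\Lambda}=\zeta)=\mu'_\omega(s_\Lambda=\xi_\Lambda,\ s_{\partial\Lambda}=\zeta).
\end{equation}

\emph{Step 4: the Gibbs property.} The conditional probability of $\xi_\Lambda$ given $\zeta$ is positive, and it is the same in all Gibbs states. Dividing by it shows that the two states have the same law on $\partial\Lambda$, and hence in $\Lambda$. As $\Lambda$ was arbitrary, $\mu_\omega=\mu'_\omega$. This proves the first assertion.

For the second assertion, the model is now a ferromagnet in the uniform field $h=4\beta\bar\Hf$, and a standard argument applies. Suppose $h\neq0$, say $h>0$. The quenched pressure is convex in $h$ and does not depend on boundary conditions. Wherever it is differentiable, its derivative is the limit of the mean magnetizations with any boundary condition. With free boundaries these magnetizations are concave in $h>0$, so the derivative cannot jump there. The pressure is thus differentiable at $h$, and $\E\mu^+(s_0)=\E\mu^-(s_0)$. Since $\mu^+$ stochastically dominates $\mu^-$, the two coincide almost surely.
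\end{proof}

The theorem includes records with $\Hf^A_a=-\Hf^B_a$. For these, the total field on a uniformly aligned region is a boundary term, so the usual domain estimate of Imry and Ma \cite{IM} finds no instability at weak disorder. Coexistence is nevertheless lost at every finite $\beta$, however small the fields are, unless they all vanish.

\subsection{Damping channels: two surviving Kraus representations}

\begin{theorem}\label{thm:two}
Let $0<p<1$, and let $\Gamma$ lie on the neutrality branch of phase damping or amplitude damping. An independent local record has coexistence if and only if $\beta\bar\J>\kappa_c$ and the record is a post-processing of one of the two pairs given for that channel in Proposition~\ref{prop:two}. For phase damping, the Gibbs state is almost surely unique in all other cases, including all $\Gamma$ off the branch.
\end{theorem}

\begin{proof}
On the branch, $\bar\Hf=0$. Theorem~\ref{thm:rigid} then shows that coexistence requires a neutral record. Proposition~\ref{prop:two} lists these records, and each gives the uniform zero-field model with coupling $\beta\bar\J$. Every record of phase damping has $\J_a=\frac34$ and is ferromagnetic, so absence of coexistence means uniqueness. Off the branch, $\bar\Hf\ne0$ and no record is neutral.
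\end{proof}

The textbook pairs $\{\mathsf K_0,\mathsf K_1\}$ are not on the list. For phase damping, no representation by real matrices is on it, because $\sigma x_\pm\ne0$ in Eq.~\eqref{eq:L}. The robustness to dephasing found in Ref.~\cite{Tah} thus extends to individual local trajectories for just one complex representation and its conjugate.

Theorem~\ref{thm:rigid} also covers the Pauli representation of depolarization. The errors $ZI$ and $YI$ give $\Hf^A=\mp\frac14(5\sigma^2+c^2)$, and these values differ. Recording the Pauli errors therefore destroys coexistence for every $p>0$, at all $\Gamma$ and $\beta$.

\subsection{Depolarization: optimality of the critical point}

\begin{theorem}\label{thm:opt}
For an independent ferromagnetic record of any channel, define $\tilde\kappa$ by $\tanh\tilde\kappa=\E\tanh(\beta\J_a)$. Then
\begin{equation}
\tfrac12\,\E\left[\mu^+(s_0)-\mu^-(s_0)\right]\le M(\tilde\kappa)\le M(\beta\bar\J),
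\end{equation}
and $\tilde\kappa<\beta\bar\J$ unless $\J_a$ is constant. In particular, for depolarization with $\beta>\beta_{\min}$ and $p\ge p_*(\beta)$, every such record has an almost surely unique Gibbs state at every $\Gamma$. The trivial record attains this threshold.
\end{theorem}

\begin{proof}
In a box $\Lambda$, the two boundary conditions add fields $\pm h_i$, with $h_i\ge0$, to the fields $g_i$ of the record. Equation~\eqref{eq:DSS} gives $\mu^+_\Lambda(s_0)-\mu^-_\Lambda(s_0)\le2m_\Lambda$. Here $m_\Lambda$ is the magnetization at the origin with the same couplings, plus boundary conditions and no other field.

Regard $m_\Lambda$ as a function of $\theta=\tanh\beta\J_e$ for one bond $e=ij$. With brackets evaluated at $\theta=0$,
\begin{equation}
m_\Lambda=\frac{\langle s_0\rangle+\theta\langle s_0s_is_j\rangle}{1+\theta\langle s_is_j\rangle},\qquad
\frac{\partial m_\Lambda}{\partial\theta}=\frac{\langle s_0s_is_j\rangle-\langle s_0\rangle\langle s_is_j\rangle}{(1+\theta\langle s_is_j\rangle)^2}.
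\end{equation}
By the Griffiths inequalities, the derivative is nonincreasing for $\theta\ge0$. The bonds are independent, so Jensen's inequality can be applied to one bond at a time. It bounds $\E m_\Lambda$ by the magnetization of the uniform model with coupling $\tilde\kappa$. Letting $\Lambda\uparrow\mathbb Z^2$ gives the first inequality. The comparison of $\tilde\kappa$ with $\beta\bar\J$ follows from the strict concavity of $\tanh$ on $[0,\infty)$. Finally, for depolarization, $\beta\bar\J\le\kappa_c$ is equivalent to $p\ge p_*(\beta)$.
\end{proof}

\subsection{Beyond the critical point: negative \& correlated couplings}

Neither hypothesis of Theorem~\ref{thm:opt} can be dropped. The following examples use only static Pauli channels, so they need no measurement of the environment. In (b) and (c), $\omega$ denotes the independent site labels from which the bond outcomes are built.

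\begin{theorem}\label{thm:beyond}
Let $0\le p\le1$, and let $\Gamma$ lie on the branch \eqref{eq:br1}. In each case below, the average channel on every bond is exactly $\mathcal D_p\otimes\mathcal D_p$.

(a) There is an absolute constant $\beta_0<\infty$ such that, for every $p$, some independent local record with at most two outcomes per qubit has coexistence for all $\beta\ge\beta_0$. The two phases have nonzero mean magnetizations of opposite signs, even at $p=1$.

(b) Let $\beta>\beta_{\min}$, and let each player use one independently drawn device on all four bonds. There is a two-valued device law for which coexistence holds if and only if $p<2p_*(\beta)$.

(c) There is a neutral record, with independent outcomes on any two bond sets that share no site, for which coexistence holds at every $p$ whenever $\beta>\beta_{\min}$. Two of its phases have mean magnetizations $\pm(1-p)M(3\beta/4)$. For $\beta\le\beta_{\min}$, no neutral record has a magnetized Gibbs state, whatever the dependence between bonds.
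\end{theorem}

\begin{proof}
(a) Put $q=q_0/2$ and $\beta_0=16K_0/(3q^2)$. If $\lambda\ge q/2$, the trivial record has $\beta\bar\J\ge K_0>\kappa_c$, and we are done. If $\lambda<q/2$, give each qubit an independent device $\mathcal P_x$ with
\begin{equation}
x=-\tfrac12\quad\text{with probability }q,\qquad x=x_0:=\frac{\lambda+q/2}{1-q}\quad\text{otherwise}.
\end{equation}
Then $\E x=\lambda$ and $q/2\le x_0\le\frac12$, so both devices exist. By Eq.~\eqref{eq:dev}, the record is neutral. With probability at least $1-q_0$, a bond has $\beta\J=\frac34\beta x_0^2\ge K_0$. Lemma~\ref{lem:P} now applies.

(b) Give player $i$ the device $x_i=(1-p/2)\tau_i$, where the $\tau_i$ are independent signs with mean $\lambda/(1-p/2)$. By Eq.~\eqref{eq:dev}, the fields vanish and $\J_{ij}=\frac34(1-p/2)^2\tau_i\tau_j$. The substitution $s_i\to\tau_is_i$ of Mattis \cite{Mattis} turns this into the uniform model with $\kappa=\frac34\beta(1-p/2)^2$.

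For $\kappa\le\kappa_c$, the Gibbs state is unique. For $\kappa>\kappa_c$, the images of the plus and minus states are distinct. They are phases, since they are limits with boundary conditions $\pm\tau$, and a finite change of $\tau$ does not alter these conditions in large boxes. Finally, $\kappa>\kappa_c$ is equivalent to $p<2p_*(\beta)$.

(c) Take independent signs $\tau_i$ with mean $\lambda$, and use the channel $\mathcal C_{\tau_i\tau_j}$ on the bond $ij$. The product $\tau_i\tau_j$ equals $\pm1$ with probability $(1\pm\lambda^2)/2$, so the average channel is correct. By Eq.~\eqref{eq:parity}, the fields vanish and $\J_{ij}=\frac34\tau_i\tau_j$. The substitution in (b) now gives $\kappa=3\beta/4$ and the stated magnetizations.

For the last claim, every record has $|\J_a|\le\frac34$. If the fields vanish, Ginibre's comparison gives $|\mu(s_i)|\le M(3\beta/4)$ for every site and every Gibbs state $\mu$. This bound is zero for $\beta\le\beta_{\min}$.
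\end{proof}

At $p=1$, all payoffs of the averaged game equal $9/4$. In (a), this comes from a cancellation between many weak coordinating bonds and a few strong anti-coordinating ones. The strong bonds disturb only their own neighborhoods, and the rest of the population orders. Table~\ref{tab} collects the results at $\beta=1$.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{ll}
Record of depolarization & Coexistence on the neutrality branch\\\hline
Independent Pauli errors & only at $p=0$\\
Trivial record \cite{Tah} & $p<0.23346\ldots$\\
Best independent ferromagnetic record & $p<0.23346\ldots$\\
One device per player, Theorem~\ref{thm:beyond}(b) & $p<0.46692\ldots$\\
Correlated parities, Theorem~\ref{thm:beyond}(c) & all $p$\\
\end{tabular}
\end{ruledtabular}
\caption{Coexistence at $\beta=1$. The average channel on each bond is the same in every row.}\label{tab}
\end{table}

\subsection{Relation to previous work on quantum games and disorder}

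First, the circuit, the averaged parameters, the neutrality branches and $p_*$ are due to Tah \cite{Tah}, who also names correlated noise as a direction for further work. Our results are consistent with those of Ref.~\cite{Tah}, which describe players who have no record. Studies of noisy finite games \cite{FA,TB} likewise work with the averaged state.

Second, the destruction of planar order by random fields was predicted by Imry and Ma \cite{IM} and proved by Aizenman and Wehr \cite{AW}. Later work gives exponential decay for independent Gaussian site fields \cite{DX,AHP}, quantitative bounds for general spin systems \cite{DHP}, and fluctuation bounds for pairs of spin-glass states \cite{ANSW}.

General rounding theorems control the density of the observable conjugate to the disorder. Here that observable can mix energy with magnetization. It can also be $s_i-s_j$, whose density vanishes in every phase. Moreover, the disorder is discrete and the couplings can be negative. The added step in Theorem~\ref{thm:rigid} is the spanning-tree argument, which recovers the whole Gibbs state from its response to changes of the record. It is similar in spirit to injectivity for tensor networks \cite{PEPS}. We obtain no decay rate.

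Third, Theorem~\ref{thm:opt} combines the inequality of Ref.~\cite{DSS} with a concavity argument that is classical for zero-field random ferromagnets \cite{FG}. Theorem~\ref{thm:beyond} uses Mattis's substitution \cite{Mattis} and van den Berg's disagreement method \cite{vdB}. Its new ingredient is the exactly neutral decompositions of Sec.~\ref{sec:dep}.

Finally, quantum errors act as quenched Ising disorder in topological error correction \cite{DKLP}. It is also known that the entanglement of quantum trajectories depends on how a channel is unraveled \cite{VP}. We are not aware of an earlier classification of the Kraus representations that preserve the collective order of a game.

\section{Conclusion}

Once the players know a frozen record of the noise, the channel alone no longer fixes the thermodynamic regime. For each damping channel with $0<p<1$, two local Kraus representations reproduce the averaged coexistence line, and all others remove it. For depolarization, the averaged threshold is the best that independent ferromagnetic records can achieve. Negative couplings at large $\beta$, or correlations between adjacent bonds, carry coexistence to the end of the neutrality branch.

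These conclusions have limits. We treated resource noise, one payoff matrix and the $\mathsf Q/\mathsf D$ sector. With negative couplings, Theorem~\ref{thm:rigid} excludes a second covariant phase but does not prove uniqueness among all Gibbs states. The constant $\beta_0$ given by our contour estimate is very large. We have not determined whether an independent record with negative couplings can improve on $p_*$ at $\beta=1$.

\appendix

\section{Proof of Lemma~\ref{lem:AW}}\label{app:AW}

Put
\begin{equation}
\Delta(\omega,\omega')=\ln\mu_\omega(R_{\omega,\omega'})-\ln\mu'_\omega(R_{\omega,\omega'}).
\end{equation}
Equation~\eqref{eq:cov} gives $\Delta(\omega,\omega'')=\Delta(\omega,\omega')+\Delta(\omega',\omega'')$. Let $\omega_x$ denote the pair of outcomes on the bonds to the right of and above the site $x$. These pairs are independent and identically distributed.

\emph{Upper bound.} Let $B$ be a square of side $\ell$, and let $\omega,\omega'$ differ only at sites of $B$. The changed bonds lie in a square $B'$ of side $\ell+1$. By the Gibbs property, $\mu_\omega(R_{\omega,\omega'})$ is an average of the partition function ratios $Z^\zeta_{B'}(\omega')/Z^\zeta_{B'}(\omega)$ over boundary conditions $\zeta$. Each ratio is within a factor $e^{O(\ell)}$ of the ratio with free boundary. The same holds for $\mu'$, so $|\Delta|\le C_0\ell$ with $C_0$ independent of $\ell$.

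Let $\omega^B$ be $\omega$ with the sites of $B$ independently resampled, and define
\begin{equation}
G_B=\E\left[\Delta(\omega^B,\omega)\mid\omega_B\right].
\end{equation}
Then $|G_B|\le C_0\ell$.

\emph{Martingale decomposition.} Order $\mathbb Z^2$ lexicographically, and put
\begin{equation}
D_x=\E\left[\Delta(\omega^{\{x\}},\omega)\mid\omega_y,\ y\le x\right].
\end{equation}
The $D_x$ are bounded and translation covariant. They are martingale differences, because $\Delta$ is antisymmetric. By additivity of $\Delta$ and independence, $\E[D_x\mid\omega_B]$ is the increment at $x$ when $G_B$ is revealed site by site. Hence
\begin{equation}
G_B=\sum_{x\in B}\E[D_x\mid\omega_B].
\label{eq:mart}
\end{equation}
The errors $D_x-\E[D_x\mid\omega_B]$ are also martingale differences, so they are orthogonal. By martingale convergence, their $L^2$ norms tend to zero as the distance from $x$ to the complement of $B$ grows. Therefore $\|G_B-\sum_{x\in B}D_x\|_2=o(\ell)$.

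\emph{Conclusion.} The ergodic theorem gives $\ell^{-2}\sum_{x\in B}D_x^2\to b^2:=\E D_0^2$. For uniformly bounded martingale differences, this convergence implies that $\ell^{-1}\sum_{x\in B}D_x$ tends in law to a centered Gaussian of variance $b^2$ \cite{McL}. The same then holds for $G_B/\ell$. Since $|G_B/\ell|\le C_0$, we must have $b=0$. Equation~\eqref{eq:mart} now gives $G_B=0$ for every $B$.

Fix two assignments $\eta,\eta'$ of outcomes on a finite set of sites $U\subseteq B$. Let $\Delta_{\eta,\eta'}$ be the value of $\Delta$ for the change from $\eta$ to $\eta'$, regarded as a bounded function of the outcomes outside $U$. By additivity,
\begin{equation}
\E[\Delta_{\eta,\eta'}\mid\omega_{B\setminus U}]=G_B(\eta',\omega_{B\setminus U})-G_B(\eta,\omega_{B\setminus U})=0 .
\end{equation}
Letting $B\uparrow\mathbb Z^2$ gives $\Delta_{\eta,\eta'}=0$ almost surely. There are countably many choices of $(U,\eta,\eta')$, so the lemma follows. \qed

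\section{Proof of Lemma~\ref{lem:P}}\label{app:P}

Call a bond \emph{bad} if $\beta\J_e\ne K$, and call a site \emph{marked} if it belongs to a bad bond. Connectivity refers to nearest neighbors, and distances are in the maximum norm.

\emph{Regular sites.} Let $\mathcal A_m(x)$ be the family of connected sets of $m$ sites that lie within distance $m$ of $x$. It has at most $C_1^m$ members, for an absolute constant $C_1$. Call $x$ \emph{$n$-regular} if, for all $m\ge n$, every set in $\mathcal A_m(x)$ has at most $m/100$ marked sites.

Marks on one sublattice are independent, and each has probability at most $4q_0$. A set with more than $m/100$ marks has more than $m/200$ on one sublattice. For small enough $q_0$, and all $n\ge1$,
\begin{equation}
\mathbb P(x\text{ is not $n$-regular})\le\sum_{m\ge n}(2C_1)^m(4q_0)^{m/200}\le10^{-n}.
\label{eq:reg}
\end{equation}
Almost surely, every site is therefore $n$-regular for all large $n$.

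\emph{Droplets.} For a finite set $F$, let $\delta F$ be the set of bonds with exactly one end in $F$, and let $V(F)$ be the set of their endpoints. Call $F\subseteq\Lambda$ a \emph{droplet} of a configuration if $\delta F$ contains no bad bond and the spins disagree across every bond of $\delta F$ that has two unmarked ends.

Suppose $V(F)$ has at most $k$ marked sites. Then at most $4k$ bonds of $\delta F$ have a marked end. There are no fields, so reversing all spins in a droplet multiplies the Gibbs weight by at least $e^{2K(|\delta F|-8k)}$. Reversal is injective, and hence
\begin{equation}
\mu^+_\Lambda(F\text{ is a droplet})\le e^{-2K(|\delta F|-8k)}.
\label{eq:drop}
\end{equation}

\emph{Hulls.} Given a configuration $s$ equal to $+1$ outside $\Lambda$, define $\hat s$ as follows. At unmarked sites, $\hat s=s$. On each cluster of bad bonds, $\hat s$ is constant. It equals $+1$ if the cluster leaves $\Lambda$, and otherwise it equals the spin at the lexicographically first site of the cluster.

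A \emph{hull} of $s$ is a component of $\{\hat s=-1\}$ together with the finite components of its complement. A hull lies in $\Lambda$, and both it and its complement are connected. Across its boundary, $\hat s$ changes from $-1$ inside to $+1$ outside. Two hulls of $s$ are either nested, or disjoint and nonadjacent. Every union of hulls of $s$ is therefore a droplet.

\emph{Disagreement paths.} Draw $s$ and $s'$ independently from $\mu^+_\Lambda$ and $\mu^+_{\Lambda'}$. Let $x$ be $n$-regular, and suppose that $s\ne s'$ along a path $\gamma$ from $x$ to a site at distance $n$. Each site of $\gamma$ is marked or lies in a hull of $s$ or $s'$. Cover $\gamma$ by the hulls that meet it and by its marked sites, taken as singletons. Remove duplicates, and remove every piece contained in another. Let $A$ be the union of the sets $V(P)$ over the remaining pieces $P$.

We claim that $A$ is connected. Each $V(P)$ is connected, since $\delta P$ is dual to a circuit. Let two pieces $P,P'$ overlap or be adjacent. Some bond joins $P$ to $P'\setminus P$, so $V(P)$ meets $P'$. If $V(P)$ were contained in $P'$, the connected infinite complement of $P'$ could not cross $\delta P$, which would force $P\subseteq P'$. So $V(P)$ contains both ends of a bond of $\delta P'$, and it meets $V(P')$. The pieces cover $\gamma$ and all meet it, which proves the claim.

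The bounding rectangle of $A$ contains $\gamma$. Hence $m=|A|\ge n$ and $A\in\mathcal A_m(x)$, so $A$ has $k\le m/100$ marked sites. Let $F$ and $F'$ be the unions of the remaining hulls of $s$ and of $s'$. Then $m\le2|\delta F|+2|\delta F'|+5k$, which gives
\begin{equation}
|\delta F|+|\delta F'|-16k\ge m/4 .
\end{equation}
A finite set is determined by its boundary, and $A$ contains at most $2m$ bonds. Given $A$, there are thus at most $16^m$ pairs $(F,F')$. By Eq.~\eqref{eq:drop}, the probability that such a path exists is at most
\begin{equation}
\sum_{m\ge n}(16C_1)^me^{-Km/2}\le10^{-n},
\label{eq:path}
\end{equation}
provided that $K_0$ is large enough.

\emph{Existence of the limits.} Let $|f|\le1$ depend on the spins in a finite set $U$ of $n$-regular sites. Let both boxes contain all sites within distance $n$ of $U$. On the event that no such path starts in $U$, exchange $s$ and $s'$ on the disagreement clusters that meet $U$. This involution preserves the event. It also preserves the product of the two Gibbs weights, because $s=s'$ on the sites adjacent to those clusters \cite{vdB}. Hence
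\begin{equation}
|\mu^+_\Lambda(f)-\mu^+_{\Lambda'}(f)|\le2|U|\,10^{-n}.
\end{equation}
So $\mu^+$ exists almost surely, and spin reversal gives $\mu^-$.

\emph{Magnetization.} If the origin is $1$-regular, it is unmarked, and $s_0=-1$ places it in a hull. The count leading to Eq.~\eqref{eq:path}, with this hull as the only piece, gives $\mu^+(s_0=-1)\le1/10$. With Eq.~\eqref{eq:reg}, we obtain $\E\mu^+(s_0)\ge0.9\cdot0.8-0.1>\frac12$. \qed

\begin{thebibliography}{99}
\bibitem{MS} D. Monderer and L. S. Shapley, Potential games, Games Econ. Behav. \textbf{14}, 124 (1996).
\bibitem{Blume} L. E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. \textbf{5}, 387 (1993).
\bibitem{SzB} G. Szab\'o and I. Borsos, Evolutionary potential games on lattices, Phys. Rep. \textbf{624}, 1 (2016).
\bibitem{EWL} J. Eisert, M. Wilkens, and M. Lewenstein, Quantum games and quantum strategies, Phys. Rev. Lett. \textbf{83}, 3077 (1999).
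\bibitem{FA} A. P. Flitney and D. Abbott, Quantum games with decoherence, J. Phys. A \textbf{38}, 449 (2005).
\bibitem{TB} T. Thomas and S. Balakrishnan, Birth and death of entanglement in Hamiltonian-driven quantum games under decoherence, arXiv:2609.11522 (2026).
\bibitem{SB} S. Sarkar and C. Benjamin, Quantum Nash equilibrium in the thermodynamic limit, arXiv:1806.07343 (2018).
\bibitem{Tah} R. Tah, Decoherence-controlled collective criticality in a two-dimensional quantum Stag Hunt, arXiv:2609.02957 (2026).
\bibitem{FV} S. Friedli and Y. Velenik, \emph{Statistical Mechanics of Lattice Systems} (Cambridge University Press, 2017), Chap.~3.
\bibitem{Yang} C. N. Yang, The spontaneous magnetization of a two-dimensional Ising model, Phys. Rev. \textbf{85}, 808 (1952).
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and Quantum Information} (Cambridge University Press, 2000), Theorem~8.2.
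\bibitem{Ginibre} J. Ginibre, General formulation of Griffiths' inequalities, Commun. Math. Phys. \textbf{16}, 310 (1970).
\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman, Concavity of magnetization of an Ising ferromagnet in a positive external field, J. Math. Phys. \textbf{11}, 790 (1970).
\bibitem{DSS} J. Ding, J. Song, and R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Relat. Fields \textbf{186}, 477 (2023).
\bibitem{AW} M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{IM} Y. Imry and S.-k. Ma, Random-field instability of the ordered state of continuous symmetry, Phys. Rev. Lett. \textbf{35}, 1399 (1975).
\bibitem{Mattis} D. C. Mattis, Solvable spin systems with random interactions, Phys. Lett. A \textbf{56}, 421 (1976).
\bibitem{DX} J. Ding and J. Xia, Exponential decay of correlations in the two-dimensional random field Ising model, Invent. Math. \textbf{224}, 999 (2021).
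\bibitem{AHP} M. Aizenman, M. Harel, and R. Peled, Exponential decay of correlations in the 2D random field Ising model, J. Stat. Phys. \textbf{180}, 304 (2020).
\bibitem{DHP} P. Dario, M. Harel, and R. Peled, Quantitative disorder effects in low-dimensional spin systems, Commun. Math. Phys. \textbf{405}, 212 (2024).
\bibitem{ANSW} L.-P. Arguin, C. M. Newman, D. L. Stein, and J. Wehr, Fluctuation bounds for interface free energies in spin glasses, J. Stat. Phys. \textbf{156}, 221 (2014).
\bibitem{PEPS} D. P\'erez-Garc\'ia, F. Verstraete, M. M. Wolf, and J. I. Cirac, PEPS as unique ground states of local Hamiltonians, Quantum Inf. Comput. \textbf{8}, 650 (2008).
\bibitem{FG} H. Falk and G. A. Gehring, Correlation function and transition temperature bounds for bond-disordered Ising systems, J. Phys. C \textbf{8}, L298 (1975).
\bibitem{vdB} J. van den Berg, A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet, Commun. Math. Phys. \textbf{152}, 161 (1993).
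\bibitem{DKLP} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, Topological quantum memory, J. Math. Phys. \textbf{43}, 4452 (2002).
\bibitem{VP} T. Vovk and H. Pichler, Entanglement-optimal trajectories of many-body quantum Markov processes, Phys. Rev. Lett. \textbf{128}, 243601 (2022).
\bibitem{McL} D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. \textbf{2}, 620 (1974).
\end{thebibliography}

\end{document}
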